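# Polynomial-time convolutional dictionary learning from Poisson counts at any peak, for smoothed filters and Poisson event times

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns a convolutional dictionary from Poisson counts whose log-intensity is a sum of shifted and scaled filters. It needs no initialization, and it works at any mean count $b$ per bin, however small, at a cost polynomial in $1/b$. The filters have $n$ bounded taps, each randomly perturbed at a fixed scale, and there may be polynomially many of them. Each filter occurs at independent Poisson times, at a non-negligible rate, with bounded amplitudes of unknown law. Events may overlap and sit on an unknown Gaussian background, provided that the event energy and background variance at each bin are $O(\log n)$. The main step is a convex program that inverts the exponential link using count correlations of constant order. We prove 1) recovery of all filters, up to sign and scale, to any accuracy $\varepsilon\ge\exp(-n^{1/6})$ in time $\mathrm{poly}(n/(b\varepsilon))$, and the same for dense overcomplete dictionaries, 2) recovery to inverse-polynomial accuracy from a constant number of binomial trials, when firing rates are polynomially small and the energy is bounded, and 3) a superpolynomial sample lower bound in the dense model when the perturbation has scale $1/n$.

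## 1 Introduction

Spike trains and photon-limited images consist of small counts. Tolooshams et al. (2020) model such data by placing a sparse convolutional signal in the natural parameter of a binomial or Poisson distribution. They call the estimation of the filters exponential convolutional dictionary learning (ECDL), and approach it with an unrolled auto-encoder. Their theorem covers a dense binomial model with a good initialization, vanishing amplitudes and infinitely many trials. The convolutional and Poisson models are left without a guarantee. They also argue that success calls for many trials and a large peak intensity. Other methods for sparse coding of counts likewise come without global recovery guarantees (Salmon et al., 2014; Giryes & Elad, 2014; Mousavi et al., 2020).

For linear observations, much more is known. Local methods provably recover incoherent dictionaries (Arora et al., 2015; Tolooshams & Ba, 2022). Moment methods need no initialization, and they handle overcomplete and smoothed dictionaries (Goyal et al., 2014; Bhaskara et al., 2014; Barak et al., 2015). They have also been applied to convolutional models (Huang & Anandkumar, 2015).

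Moment methods extend to counts whose *mean* is linear in the code (Podosinnikova et al., 2015). Under the exponential link, moments can be converted in closed form when the latent signal is Gaussian (Buesing et al., 2012). The closest result that we know for a sparse latent signal is that of Arora et al. (2017) on noisy-or networks. It uses logarithms of moments, assumes binary codes, and incurs a systematic error governed by the sparsity.

Two difficulties remain. First, a filter $a$ with a variable amplitude $x$ multiplies the intensity by $e^{xa}$. These vectors trace a curve, so each filter can contribute infinitely many rank-one terms to the moments. Second, at low peak one can neither take logarithms of the counts, nor estimate individual codes, nor afford moments of growing order. We overcome both and make the following contributions.

**Global recovery for Poisson ECDL.** For smoothed filters, Poisson event times, bounded amplitudes and logarithmic energy, we recover every filter of non-negligible rate in polynomial time from a single recording (Theorem 4.1). The peak affects only the length of the recording. To our knowledge, this is the first polynomial-time global guarantee for Poisson ECDL.

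**A convex program that inverts the link.** We show that constant-order moments suffice to learn a polynomial that agrees with the logarithm on the unknown curves. This reduces the problem to linear tensor decomposition, whether the amplitude law is discrete, continuous or mixed.

**Few trials for sparse firing.** With bounded energy and polynomially small firing rates, a constant number of binomial trials gives inverse-polynomial accuracy (Theorem 4.2).

**A limit on smoothing.** With perturbations of scale $1/n$, no polynomial sample size suffices at polynomially small peak, even for one dense atom (Theorem 4.3).

## 2 Problem Formulation

**Observation model.** Given a natural parameter $\theta$, put $\lambda_i=e^{\theta_i}$. The entries of $y$ are conditionally independent, with
$$
y_i\sim\mathrm{Poisson}(\lambda_i)\qquad\text{or}\qquad y_i\sim\mathrm{Binomial}\big(M,\lambda_i/(1+\lambda_i)\big).
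$$

**Codes.** The dictionary is $A=[a_1,\dots,a_p]\in\mathbb R^{n\times p}$. Atom $j$ has an unknown rate $\rho_j$ and an unknown amplitude law $\pi_j$ on $[-1,1]$. A code entry for atom $j$ is the sum of a $\mathrm{Poisson}(\rho_j)$ number of independent draws from $\pi_j$. We call each draw an *event*, and write $\nu_j=\rho_j\pi_j$. All code entries are independent. They are sparse when the rates are small.

**Convolutional generative model.** Each $a_j$ is a filter on a fixed interval of $\mathbb Z$, or a fixed rectangle of $\mathbb Z^2$, with $n$ cells. The indices $1$ and $n$ denote the two ends, or two opposite corners. We set
$$
\theta=g+\sum_{j=1}^p a_j*x^j. \tag{1}
$$
The background $g$ is a stationary Gaussian field, possibly constant, that is independent of the codes. Its mean and covariance are unknown, and its covariance vanishes at lags beyond the extent of a filter.

An *example* is the restriction of $y$ to a window with the shape of a filter. Windows placed at multiples of twice that extent are independent and identically distributed. One recording with $O(nJ)$ entries therefore supplies $J$ examples.

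**Dense generative model.** Each example has $\theta=g+Ax\in\mathbb R^n$. Here $g$ is an independent Gaussian vector with unknown mean and covariance.

**Assumptions.** Fix an integer $\kappa\ge1$ and constants $B\ge1$ and $\phi>0$. Define the energy
$$
v=\max_i\operatorname{Var}(g_i)+\sum_j\int x^2\,d\nu_j,
$$
where the sum is multiplied by $n$ in the convolutional model.

- **(A1)** $p\le n^\kappa$. The entries of $A$ are independent, and each has a density bounded by $\phi$ and supported in $[-B,B]$.
- **(A2)** $\nu_j(\{|x|\ge n^{-\kappa}\})\ge n^{-\kappa}$ for every $j$.
- **(A3)** $v\le\kappa\log n$.
- **(A4)** $\mathbb E\lambda_i\ge b$ for every $i$, where $b\in(0,1]$.

Assumption (A1) is the smoothed model of Beier & Vöcking (2004). It covers arbitrary bounded filters with independent uniform noise of any fixed width added to their taps. Assumption (A3) limits the dynamic range. It allows $O(\log n)$ unit-amplitude events to overlap on average, or many more small ones.

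The goal is to recover the atoms up to order, sign and scale, which the unknown amplitude laws leave undetermined.

## 3 Learning through the exponential link

### 3.1 From counts to a measure on the atoms

Each event adds a vector $\xi\in\mathbb R^n$ to the natural parameter of an example. Let $\nu$ be the intensity measure of these vectors. For $k\in\mathbb N^n$, the exponential formula for Poisson processes gives
$$
F(k):=\log\mathbb E\lambda^k=k^{\mathsf T}\mathbb Eg+\tfrac12k^{\mathsf T}\operatorname{Cov}(g)\,k+\int(e^{k^{\mathsf T}\xi}-1)\,d\nu. \tag{2}
$$
For Poisson data, $\mathbb E\lambda^k=\mathbb E\prod_i(y_i)_{k_i}$, where $(y)_m$ is the falling factorial. Thus $F(k)$ can be estimated.

Put $z_i=e^{\xi_i}-1$. Forward differences of order at least three remove the Gaussian terms, so
$$
\int z^k\,d\nu=\sum_{k'\le k}(-1)^{|k-k'|}\binom{k}{k'}F(k')\qquad\text{for }|k|\ge3. \tag{3}
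$$
We work with the positive measure $d\mu=z_1^2z_n^2\,d\nu$, whose moments in $z$ are all given by (3).

In the convolutional model, a filter touches both cell $1$ and cell $n$ only if it is aligned with the window. This use of the extreme lag goes back to Giannakis (1987). In both models, then, $\mu$ is supported on
$$
\Gamma=\{xa_j:\ |x|\le1,\ j\le p\}.
$$
Its moments in $\xi$ have low rank:
$$
\mathcal T:=\int\xi^{\otimes r}d\mu=\sum_jw_j\,a_j^{\otimes r},\qquad w_j=\int x^r(e^{xa_{1j}}-1)^2(e^{xa_{nj}}-1)^2\,d\nu_j. \tag{4}
$$
It remains to pass from moments of $z$ to moments of $\xi=\log(1+z)$.

### 3.2 A convex program for the logarithm

Fix a coordinate $i$, and define
$$
\Phi_\tau=\frac{e^{\tau\xi_i}-1}{\tau},\qquad \ell_m^*=\Phi_{2^{-m}}.
$$
Then $\ell_0^*=z_i$ and $\ell_m^*\to\xi_i$. Each step takes a square root, which amounts to
$$
\ell^*_{m-1}=\ell^*_m+2^{-m-1}(\ell^*_m)^2. \tag{5}
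$$
No polynomial of constant degree in $z_i$ approximates the logarithm arbitrarily well on an interval. On $\Gamma$, however, constant-degree polynomials in *all* coordinates of $z$ approximate every $\Phi_\tau$ extremely well (Lemma A.3).

These polynomials depend on the unknown dictionary. We find them by relaxing (5) to an inequality and testing it against squares. Repeated square roots are used in semidefinite approximations of the logarithm (Fawzi et al., 2019), and testing against squares gives the localizing matrices of Lasserre (2001). Here the roots are unknown functions on an unknown set, which is seen only through its moments.

Set
$$
d=2\kappa+1,\quad r=2d+2,\quad D=rd+4,\quad N=n/\varepsilon,\quad R=N^{2d+\kappa+1},
$$
$$
\delta=N^{-t},\qquad \gamma=N^{c_1}\delta,\qquad q=\lceil\tfrac13\log_2(1/\delta)\rceil .
$$
The constants $c_1$ and $t$ are chosen in the Appendix, in that order.

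Let $\mathcal P_d$ be the polynomials in $z$ of degree at most $d$. Norms of a polynomial refer to its coefficient vector. Let $\widehat H$ be the estimated moment matrix of $\mu$ on $\mathcal P_{2d}$, projected onto the positive semidefinite cone, and write $\langle P,Q\rangle=P^{\mathsf T}\widehat HQ$.

With $\ell_0=z_i$, we maximize $\langle1,\ell_q\rangle$ over $\ell_1,\dots,\ell_q\in\mathcal P_d$. The constraints, for $1\le m\le q$, are $\|\ell_m\|_1\le R+1$ and
$$
\langle f,f(\ell_{m-1}-\ell_m)\rangle-2^{-m-1}\langle f\ell_m,f\ell_m\rangle\ge-\gamma\|f\|_2^2\quad\text{for all }f\in\mathcal P_d. \tag{6}
$$
For each $f$ the left side is concave in the unknowns, so the program is convex.

**Algorithm 1.**

1. Estimate $F(k)$ for $|k|\le D$. Use (3) to estimate the moments of $\mu$ up to degree $rd$.
2. For each $i$, solve the convex program and call its last polynomial $\widehat\xi_i$.
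3. Estimate $\mathcal T_{i_1\dots i_r}$ by applying the estimated moments to $\widehat\xi_{i_1}\cdots\widehat\xi_{i_r}$.
4. Decompose this tensor by simultaneous diagonalization (Lemma A.6), and return the directions of its components.

## 4 Theory for the ECDL task

Running time counts arithmetic operations. The algorithm is given $p,\kappa,B,\phi,b$ and $\varepsilon$.

**Theorem 4.1 (Poisson data).** *There are constants $C_0$ and $n_0$, depending only on $\kappa,B,\phi$, with the following property. Let $n\ge n_0$ and let $A$ satisfy (A1). With probability at least $1-C_0/n$ over $A$, the following holds for every convolutional or dense Poisson model with dictionary $A$ that satisfies (A2)–(A4), and every $\varepsilon\in[\exp(-n^{1/6}),1]$.*

*Given $J=\lceil b^{-D}(n/\varepsilon)^{C_0}\rceil$ examples, Algorithm 1 runs in time $\mathrm{poly}(n/(b\varepsilon))$. With probability at least $0.9$, it returns unit vectors that, after relabeling, satisfy*
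$$
\min_{\pm}\big\|\widehat a_j\pm a_j/\|a_j\|_2\big\|_2\le\varepsilon\qquad\text{for all }j\le p.
$$

The theorem applies even when most events leave no count at all, so that recovering individual codes is impossible.

**Theorem 4.2 (Binomial data).** *Assume (A1)–(A4), and in addition $v\le\kappa$, $\max_i\mathbb E\lambda_i\le n^{-1/\kappa}$ and $\varepsilon\ge n^{-\kappa}$. There is a constant $M_0=M_0(\kappa,B,\phi)$ such that the conclusion of Theorem 4.1 holds for binomial data with any $M\ge M_0$ trials. Only the estimator of $F$ in Step 1 changes.*

The density bound $\phi$ is a constant in these theorems. The next result shows that no sample bound can be jointly polynomial in $n$, $1/b$, $1/\varepsilon$ and $\phi$.

**Theorem 4.3 (Lower bound).** *For every integer $h\ge1$ there is an $\varepsilon>0$ with the following property. For all large even $n$, there are two dense Poisson models with $p=1$ that satisfy (A1)–(A4) with $\kappa=1$, $B=3$, $\phi=n/2$ and $b=n^{-2}$, such that no estimator using $n^h$ examples attains error $\varepsilon$ with probability $2/3$ in both.*

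All proofs are in the Appendix.

## 5 Conclusion

For smoothed filters driven by independent Poisson events of bounded amplitude and logarithmic energy, a low peak costs only polynomially more data and time. The taps of the filters contain enough redundancy to invert the link without knowing the amplitude law.

The guarantee concerns Algorithm 1, whose polynomial exponents are large, and says nothing about gradient training of an auto-encoder. Poisson event times are used to make $\mu$ positive, and hence to make (6) convex. Other event processes, spike-history terms and single-trial logistic data are not covered.

---

# Appendix

## A Recovery from Poisson counts

### A.1 Definitions

- **(D1)** The letters $c$ and $C$ denote positive constants that depend only on $\kappa,B,\phi$ and may change between occurrences. We write $O^*(X)$ for a quantity bounded in absolute value by $N^CX$, with $C$ **independent of $t$**. We assume that $n$ exceeds a threshold, which may depend on $t$.

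- **(D2)** Fix $\lfloor\sqrt n\rfloor$ disjoint *groups* of coordinates. Each consists of $d$ disjoint blocks of size $\lfloor\sqrt n/d\rfloor$. A *transversal* takes one coordinate from each block of one group. Let $\mathcal I$ be the set of all transversals, so $|\mathcal I|\le n^d$. Write $z^I=\prod_{i\in I}z_i$.

- **(D3)** For $L\ge d$, the matrix $V_L$ has rows $I\in\mathcal I$, columns $(j,l)$ with $j\le p$ and $d\le l\le L$, and entries
$$
V_{I,(j,l)}=\frac{\partial^l}{\partial x^l}\Big|_{x=0}\prod_{i\in I}(e^{xa_{ij}}-1)=\sum_{S\subseteq I}(-1)^{d-|S|}\Big(\sum_{i\in S}a_{ij}\Big)^l .
$$
This derivative vanishes for $l<d$. It is bounded by $2^d(dB)^l$ for all $l$.

- **(D4)** A dictionary with entries in $[-B,B]$ is *regular* if $|a_{1j}|,|a_{nj}|\ge1/(np)$ for all $j$, and
$$
\|V_L\beta\|_2\ge c_0^L\,n^{-d}p^{-1/2}\|\beta\|_2\qquad\text{for all }\beta\text{ and all }d\le L\le n^{1/5}.
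$$
Here $c_0$ is the constant of Lemma A.2.

Randomness of the dictionary is used only to establish regularity.

### A.2 Smoothed dictionaries are regular

**Lemma A.1.** *Let $s_1,\dots,s_d$ be independent, with densities bounded by $\phi$ and supported in $[-B,B]$. Let $\Psi$ be a polynomial of degree at most $L$, where $L\ge1$, with a coefficient of modulus at least $\eta$. Then $|\Psi(s)|\ge c^L\eta$ with probability at least $1/2$.*

*Proof.* First consider one variable, and factor $\Psi(s)=\psi_0\prod_k(s-\zeta_k)$. Every coefficient has modulus at most $2^L|\psi_0|\prod_k\max(1,|\zeta_k|)$. Hence
$$
|\Psi(s)|\ge\eta\,2^{-L}\exp\Big(-\sum_k\log^+\frac{\max(1,|\zeta_k|)}{|s-\zeta_k|}\Big).
$$
If $|\zeta_k|\ge2B$, the $k$th summand is at most $\log2$. Otherwise its expectation is at most $\log(2B)+2\phi$. By Markov's inequality, $|\Psi(s)|\ge c^L\eta$ except with probability $1/(2d)$.

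For several variables, expand $\Psi$ in powers of the last one. One of the coefficient polynomials has a coefficient of modulus at least $\eta$. Bound its value below by induction, and then apply the one-variable estimate. Each of the $d$ steps loses a factor $c^L$ and fails with probability at most $1/(2d)$. ∎

**Lemma A.2.** *There is a constant $c_0\in(0,1)$ such that, under (A1), $A$ is regular with probability at least $1-C/n$.*

The proof follows the leave-one-out strategy of Bhaskara et al. (2014), and pivots on a largest coordinate as in Anari et al. (2018).

*Proof.* The bounds on $a_{1j}$ and $a_{nj}$ fail with probability at most $4\phi/n$.

Fix $L$ and $j$, and condition on the other atoms. They contribute fewer than $pL\le n^{\kappa+1/5}$ columns to $V_L$. Each group has $\lfloor\sqrt n/d\rfloor^d\ge cn^{\kappa+1/2}$ transversals. For each group we can therefore choose a vector $\omega$ that is supported on its transversals and orthogonal to those columns. Normalize it so that $\|\omega\|_\infty=\omega_{I_0}=1$ for some $I_0$.

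For a fixed unit vector $\beta=(\beta_d,\dots,\beta_L)$, consider
$$
\Psi_\omega(\beta)=\sum_I\omega_I\sum_l\beta_lV_{I,(j,l)}.
$$
Condition also on the entries of $a_j$ outside $I_0$. Then $\Psi_\omega(\beta)$ is a polynomial of degree at most $L$ in the remaining entries $s_1,\dots,s_d$.

In the expansion in (D3), only the term with $I=S=I_0$ involves all $d$ of these variables. So the coefficient of $s_1^{l-d+1}s_2\cdots s_d$ is $\beta_l\,l!/(l-d+1)!$. Some $|\beta_l|$ is at least $L^{-1/2}$. By Lemma A.1, for a suitable $c_0$, we have $|\Psi_\omega(\beta)|\ge2c_0^L$ with probability at least $1/2$.

Different groups use disjoint entries of $a_j$. Given the other atoms, this bound therefore fails in every group with probability at most $2^{-\lfloor\sqrt n\rfloor}$.

Each map $\beta\mapsto\Psi_\omega(\beta)$ is $n^dC^L$-Lipschitz. The unit sphere has a net of radius $c_0^L/(n^dC^L)$ and size
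$$
\exp\big(CL(L+\log n)\big)\le\exp(Cn^{2/5}).
$$
Take a union bound over this net, over $j$ and over $L$. Except with probability $e^{-\sqrt n/2}$, for every $L$, $j$ and unit $\beta$, some group has $|\Psi_\omega(\beta)|\ge c_0^L$.

Finally, let $(\beta^{1},\dots,\beta^{p})$ be a unit vector in the domain of $V_L$. Choose $j$ with $\|\beta^j\|_2\ge p^{-1/2}$. Some $\omega$ built for this $j$ has an inner product of modulus at least $c_0^Lp^{-1/2}$ with the image of that vector. Since $\|\omega\|_2\le n^d$, the claim follows. ∎

### A.3 Fractional powers are nearly polynomial on $\Gamma$

From now on, $A$ is regular and $\exp(-n^{1/6})\le\varepsilon\le1$.

**Lemma A.3.** *For every coordinate $i$ and every $0<|\tau|\le1$, there is a $P_\tau\in\mathcal P_d$ with $\|P_\tau\|_1\le R$ and $\sup_\Gamma|P_\tau-\Phi_\tau|\le\delta$.*

The coefficient bound $R$ does not depend on $t$. This is what lets the accuracy $\delta=N^{-t}$ absorb all later losses.

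*Proof.* Let $L\ge d$ be the least integer with $L!\ge R/\delta$. For fixed $t$, Stirling's formula gives $L=o(\log N)$. Hence, for large $n$, we have $L\le n^{1/5}$, and $C^L\le N$ for each constant $C$ below.

Take the Taylor polynomial
$$
Q(z_i)=\sum_{m=1}^{d-1}\frac1\tau\binom\tau m z_i^m,
$$
whose coefficients have modulus at most $1$. Let $E_j(x)$ be the value of $\Phi_\tau-Q$ at $\xi=xa_j$. This is an entire function of $x$ that vanishes to order at least $d$ at $0$. Direct differentiation gives
$$
|E_j^{(l)}(0)|\le B^l+2^d(dB)^l\le C^l\qquad(l\ge1).
$$
By regularity, the linear system
$$
\sum_If_IV_{I,(j,l)}=E_j^{(l)}(0)\qquad(j\le p,\ d\le l\le L)
$$
has a solution with $\|f\|_2\le c_0^{-L}n^d\sqrt p\cdot\sqrt{pL}\,C^L$. Put $P_\tau=Q+\sum_If_Iz^I$. Then
$$
\|P_\tau\|_1\le n^{2d+\kappa}C^L\le R.
$$
On each line $\xi=xa_j$, the Taylor series of $P_\tau-\Phi_\tau$ vanishes through order $L$. For $|x|\le1$, therefore,
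$$
|P_\tau-\Phi_\tau|\le(1+\|f\|_1)\sum_{l>L}\frac{C^l}{l!}\le\frac{n^{2d+\kappa}C^L}{L!}\le\frac R{L!}\le\delta.\qquad∎
$$

### A.4 Estimating the moments

**Lemma A.4.** *We have $\mu(\Gamma)\le C\log n$. Given $J\ge n^Cb^{-D}\delta^{-2}$ Poisson examples, with probability at least $0.99$, Step 1 estimates every $\int z^kd\mu$ with $|k|\le rd$ to within $\delta$.*

*Proof.* In both models, $|\xi_i|\le B$ and $\int\xi_i^2d\nu\le B^2v$. Since $z_1^2z_n^2\le C\xi_1^2$, the first claim follows from (A3).

Write $\bar\lambda_i=\mathbb E\lambda_i$. Taylor's theorem gives
$$
\Big|e^{k^{\mathsf T}\xi}-1-\sum_ik_i(e^{\xi_i}-1)\Big|\le C_{|k|}\sum_ik_i\xi_i^2,
$$
where $C_{|k|}$ depends only on $|k|$ and $B$. Apply this to $F(k)-\sum_ik_iF(e_i)$ in (2), and bound each Gaussian covariance by $v$. After enlarging $C_{|k|}$,
$$
\big|\log(\mathbb E\lambda^k/\bar\lambda^k)\big|\le C_{|k|}\,v. \tag{7}
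$$
For $|k|\le D$, let $Y_k=\prod_i(y_i)_{k_i}$, which has mean $\mathbb E\lambda^k$. We use the identity
$$
(y)_m^2=\sum_{l=0}^m\binom ml^2l!\,(y)_{2m-l}. \tag{8}
$$
Together with (7), (A3) and (A4), it gives
$$
\mathbb EY_k^2\le C\sum_{k\le k'\le2k}\mathbb E\lambda^{k'}\le n^Cb^{-D}(\mathbb E\lambda^k)^2.
$$
There are at most $(n+1)^D$ indices $k$. By Chebyshev's inequality, with probability at least $0.99$, all sample means have relative error at most $2^{-D-1}\delta$. Their logarithms then have error at most $2^{-D}\delta$. The coefficients in (3) have total modulus at most $2^D$, which finishes the proof. ∎

We condition on this event. Projection onto the positive semidefinite cone does not increase the Frobenius distance to the true moment matrix. Hence
$$
\Big|\langle P,Q\rangle-\int PQ\,d\mu\Big|\le O^*(\delta)\,\|P\|_1\|Q\|_1\qquad(P,Q\in\mathcal P_{2d}). \tag{9}
$$
For $f\in\mathcal P_d$ we also have $\sup_\Gamma|f|\le e^{Bd}\|f\|_1$ and $\|f\|_1\le(n+1)^{d/2}\|f\|_2$.

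### A.5 The convex program recovers the logarithm

**Lemma A.5.** *For a sufficiently large $c_1$, independent of $t$, Step 2 runs in polynomial time and returns polynomials with*
$$
\|\widehat\xi_i-\xi_i\|_{L^2(\mu)}=O^*(\delta^{1/3}).
$$

*Proof.* For any candidate solution, define the residuals
$$
S_m=\ell_{m-1}-\ell_m-2^{-m-1}\ell_m^2.
$$
By (9) and the coefficient constraints, the left side of (6) equals
$$
\int f^2S_m\,d\mu+O^*(\delta)\|f\|_2^2. \tag{10}
$$

*Feasibility.* Suppose $\|\ell_m-P_{2^{-m}}\|_1\le\delta$ for $1\le m\le q$. Then $|\ell_m-\ell_m^*|\le C\delta$ on $\Gamma$. The functions $\ell_m^*$ are bounded by $C$ on $\Gamma$, so (5) gives $|S_m|\le C\delta$ there. Thus (10) is $O^*(\delta)\|f\|_2^2$, and (6) holds once $c_1$ is large enough.

The feasible set is therefore bounded and contains a ball of inverse-polynomial radius. For given $\ell_1,\dots,\ell_q$, an eigenvalue computation finds an $f$ violating (6), if one exists. The gradient of that concave constraint then gives a separating hyperplane. So the ellipsoid method returns a feasible point within $\delta$ of optimal in polynomial time (Grötschel et al., 1988).

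Let $\ell_1,\dots,\ell_q$ be this point, and put $e_m=\ell_m-\ell_m^*$, so that $e_0=0$. Comparing its objective with that of the feasible point above gives
$$
\int e_q\,d\mu\ge-O^*(\delta). \tag{11}
$$

*A telescoping identity.* Subtracting (5) from the definition of $S_m$ gives
$$
S_m=e_{m-1}-\exp(2^{-m}\xi_i)\,e_m-2^{-m-1}e_m^2.
$$
Let $W_m=\exp\big((2^{-q}-2^{1-m})\xi_i\big)$. Then $W_{m+1}=W_m\exp(2^{-m}\xi_i)$ and $W_{q+1}=1$. Multiplying by $W_m$ and summing, we get
$$
\sum_{m=1}^q2^{-m-1}W_me_m^2=-e_q-\sum_{m=1}^qW_mS_m. \tag{12}
$$

*The weights are nearly squares.* For $m\le q$, put
$$
\tau_m=\tfrac12(2^{-q}-2^{1-m})\in[-\tfrac12,0),\qquad f_m=1+\tau_mP_{\tau_m}.
$$
Since $W_m=(1+\tau_m\Phi_{\tau_m})^2$, Lemma A.3 gives $|f_m^2-W_m|\le C\delta$ on $\Gamma$, and $\|f_m\|_2\le R+1$. The coefficient constraints give $\sup_\Gamma|S_m|=O^*(1)$. Using $f=f_m$ in (6) and (10), we obtain
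$$
\int W_mS_m\,d\mu\ge-O^*(\delta). \tag{13}
$$

*Conclusion.* Integrate (12), and apply (11), (13) and $q\le N$. Every term on the left is nonnegative, and $W_q\ge e^{-B}$ on $\Gamma$. Hence
$$
\int e_q^2\,d\mu=O^*(2^q\delta)=O^*(\delta^{2/3}).
$$
Finally, $|\ell_q^*-\xi_i|\le C2^{-q}\le C\delta^{1/3}$ on $\Gamma$. ∎

### A.6 Recovering the atoms

We use the following form of the stability theorem for Jennrich's simultaneous diagonalization algorithm.

**Lemma A.6** (Bhaskara et al., 2014, Theorem 2.3; see also Goyal et al., 2014)**.** *There is an absolute constant $C_2$ with the following property. Let $T=\sum_{j\le p}\alpha_j\otimes\alpha_j'\otimes\alpha_j''$ have dimensions at most $Q$, where $Q\ge2$. Suppose that*

- *all factors have norms in $[1/Q,Q]$;*
- *the matrices $[\alpha_j]$ and $[\alpha_j']$ have $p$th singular value at least $1/Q$;*
- *the sine of the angle between any two of the $\alpha''_j$ is at least $1/Q$.*

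*Given $p$, a number $\eta\in(0,1)$, and $T$ with entrywise error at most $(\eta/Q)^{C_2}$, a randomized polynomial-time algorithm returns all rank-one terms to within $\eta$, with probability at least $0.99$.*

**Proof of Theorem 4.1.** By Lemma A.2 we may assume that $A$ is regular.

*Accuracy of the tensor.* The estimate in Step 3 is within $(R+1)^r\delta$ of $\int\widehat\xi_{i_1}\cdots\widehat\xi_{i_r}\,d\mu$. Replace the factors by $\xi_{i_1},\dots,\xi_{i_r}$ one at a time. All factors are $O^*(1)$ on $\Gamma$. By Cauchy–Schwarz and Lemmas A.4 and A.5, every entry of $\mathcal T$ is estimated to within $O^*(\delta^{1/3})$.

*Conditioning.* Let $\alpha(a)=(\prod_{i\in I}a_i)_{I\in\mathcal I}$. Since $r=2d+2$, the entries of $\mathcal T$ include those of
$$
T=\sum_j\alpha(a_j)\otimes\alpha(a_j)\otimes(w_j\,a_j\otimes a_j).
$$
We check the hypotheses of Lemma A.6 with $Q=n^C$.

1. Column $(j,d)$ of $V_d$ equals $d!\,\alpha(a_j)$. By regularity, the least singular value $\sigma$ of $[\alpha(a_j)]$ is at least $n^{-C}$. Moreover $\sigma\le\|\alpha(a_j)\|_2\le\|a_j\|_2^d\le(B\sqrt n)^d$.

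2. Since $r$ is even, (A2) and (D4) give
$$
w_j\ge e^{-4B}a_{1j}^2a_{nj}^2\int x^{r+4}d\nu_j\ge n^{-C}.
$$
Also $w_j\le\mu(\Gamma)\le C\log n$.

3. Let $\bar a_j=a_j/\|a_j\|_2$. The map $\alpha$ is homogeneous of odd degree $d$, and it is $d$-Lipschitz on the unit ball. For $j\ne l$,
$$
d\,\|\bar a_j\pm\bar a_l\|_2\ge\|\alpha(\bar a_j)\pm\alpha(\bar a_l)\|_2\ge\sigma(B\sqrt n)^{-d}.
$$
So the sine of the angle between $a_j$ and $a_l$ is at least $n^{-C}$. The sine of the angle between their tensor squares is no smaller.

*Recovery.* Each rank-one term has norm at least $n^{-C}$. Suppose it is known to within $\eta=\varepsilon n^{-C'}$, for a large constant $C'$. Unfold it along its last $\mathbb R^n$ factor. The top singular vector of the unfolding is then within $\varepsilon$ of $\pm\bar a_j$.

Lemma A.6 therefore requires entrywise error at most $N^{-C}$, with $C$ independent of $t$. We have error $O^*(N^{-t/3})$, so a sufficiently large constant $t$ suffices. Fix this $t$, and then fix $n_0$. Lemma A.4 gives the sample size, and every step takes polynomial time. ∎

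## B Recovery from binomial counts

**Proof of Theorem 4.2.** The observation model enters the preceding proof only through Lemma A.4. We prove that lemma again for binomial data, with the same $t$. Hypergeometric subsampling reduces $M$ trials to $M_0$ trials, so we may assume that $M=M_0>D$ is a constant.

Replace $Y_k$ by
$$
\widetilde Y_k=\prod_i\frac{(y_i)_{k_i}}{(M-y_i+k_i)_{k_i}}.
$$
For $y\ge m$ we have $\binom My(y)_m/(M-y+m)_m=\binom M{y-m}$. Summing against the binomial probabilities gives
$$
\mathbb E[\widetilde Y_k\mid\theta]=\lambda^k\prod_{i:\,k_i>0}\Pr(y_i\le M-k_i\mid\theta).
$$
For $k_i\le D$, we have $\Pr(y_i>M-k_i\mid\theta)\le2^M\lambda_i^{M-D}$. By (7) and $v\le\kappa$, the relative bias of $\widetilde Y_k$ is at most
$$
C_M\max_i\bar\lambda_i^{\,M-D}\le C_M\,n^{-(M-D)/\kappa},
$$
where $C_M$ does not depend on $n$. Since $\varepsilon\ge n^{-\kappa}$, we have $\delta\ge n^{-(\kappa+1)t}$. Choose $M_0>D+\kappa(\kappa+1)t$. For large $n$, the relative bias is then at most $2^{-D-2}\delta$.

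For the variance, note that $0\le\widetilde Y_k\le Y_k$ and $\mathbb E[(y_i)_m\mid\theta]\le M^m\lambda_i^m$. By (8), the second-moment bound of Lemma A.4 holds up to a constant factor. The rest of that proof is unchanged. ∎

## C Lower bound for small perturbations

**Proof of Theorem 4.3.** In this proof, constants may depend on $h$.

*Two amplitude laws.* Let $s=\sqrt2$, and let $\nu_1$ be Lebesgue measure on $[0,1]$. Consider the functions
$$
x^m e^{x(l_1+s'l_2)},\qquad m,l_1,l_2\in\mathbb N,\quad m\le h,\quad l_1+l_2\le h.
$$
At $s'=s$ the numbers $l_1+s'l_2$ are distinct, so these functions are linearly independent on $[0,1]$. Their Gram matrix is therefore uniformly invertible for $s'$ near $s$.

For each such $s'$ there is a function $\chi$ in their span such that $d\nu_1'=(1+\chi)\,dx$ satisfies
$$
\int x^me^{x(l_1+s'l_2)}d\nu'_1=\int x^me^{x(l_1+sl_2)}d\nu_1 \tag{14}
$$
for all these indices. Moreover, $\sup_{[0,1]}|\chi|\to0$ as $s'\to s$. Fix $s'\in(s,2)$ with $\sup_{[0,1]}|\chi|\le1/2$. This choice does not depend on $n$.

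*Two models.* Let $\zeta$ be uniform on $[-1,1]^n$. Put
$$
a=(1,\dots,1,s,\dots,s)+\zeta/n,\qquad a'=(1,\dots,1,s',\dots,s')+\zeta/n,
$$
with $n/2$ entries of each kind. The two models are $(a,\nu_1)$ and $(a',\nu_1')$, both with constant background $g_i=-2\log n$.

They satisfy (A1)–(A4) with the stated parameters. For large $n$, their normalized atoms are at distance greater than $2\varepsilon$, even up to sign, for some $\varepsilon>0$ that depends only on $h$.

*Indistinguishability.* Fix $\zeta$. For $|k|\le h$, expand (2) in powers of $k^{\mathsf T}\zeta/n$. By (14), the terms through order $h$ agree in the two models. The two values of $\mathbb E\lambda^k$ thus have ratio $1+O(n^{-h-1})$.

Let $\Lambda=\sum_i\lambda_i$. In both models, $\mathbb E\Lambda^m=O(n^{-m})$ for $m\le h+1$. In particular,
$$
\Pr(|y|>h)\le\mathbb E\Lambda^{h+1}=O(n^{-h-1}).
$$
For $|y|\le h$, start from $\Pr(y)=\mathbb E[\lambda^ye^{-\Lambda}]/y!$, and replace $e^{-\Lambda}$ by its Taylor polynomial of degree $h-|y|$. Since $\sum_{|y|=m}\lambda^y/y!=\Lambda^m/m!$, the errors sum to $O(\mathbb E\Lambda^{h+1})$.

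The truncated probabilities are linear combinations of moments $\mathbb E\lambda^k$ with $|k|\le h$. The moduli of all their terms sum to at most $\sum_{m+l\le h}\mathbb E\Lambda^{m+l}=O(1)$. Each term changes by a factor $1+O(n^{-h-1})$ between the models.

The laws of one example are therefore within $O(n^{-h-1})$ in total variation, uniformly in $\zeta$. The laws of $n^h$ examples are within $O(1/n)$, even if $\zeta$ is revealed. An estimator with error at most $\varepsilon$ with probability $2/3$ in both models would force this distance to be at least $1/3$, which is impossible for large $n$. ∎
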